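# Markov Networks of Low Maximum-Likelihood Degree Have Small Feature Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the algebraic difficulty of weight learning bounds the cost of inference. Consider a Markov network with Boolean features, arbitrary hard constraints and $d$ free parameters. Suppose that its likelihood equations have $D$ complex solutions for generic complete data. We prove that it has a feature graph (a deterministic, decomposable circuit over the feature values) with at most $d(3d)^{\lfloor\log_2 D\rfloor}$ sum nodes. One graph serves for all weights and all evidence on the features, and nothing is assumed about treewidth or feature length. For example, if the fitted probabilities can be written using arithmetic and $k$ square roots, then $d(3d)^k$ sum nodes suffice. For general $D$ this is an existence theorem. For networks with conjunctive features, all atomic features present and no hard constraints, we also give a polynomial-time algorithm that decides whether $D=1$ and, if so, builds the graph.

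## 1 Introduction

Two computations limit the use of Markov networks: fitting the weights and evaluating the partition function. Decomposable models make both easy. Gogate, Webb and Domingos [13] used context-specific independence and determinism to obtain a much larger class, containing models of high treewidth, in which both are still easy. In each case a decomposition is assumed, and the two benefits are derived from it. This leaves open whether one benefit forces the other. Could a network have a simple formula for its weights and no small decomposition?

The standard measure of the algebraic difficulty of weight learning is the *maximum-likelihood (ML) degree* $D$ [2, 3]. It equals one exactly when the fitted probabilities are rational functions of the data. If they can be obtained by arithmetic and by solving univariate equations of degrees $n_1,\dots,n_k$, then $D\le n_1\cdots n_k$.

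Previous structural work concentrates on $D=1$. An undirected graphical model has degree one exactly when it is decomposable [12]. Huh [17], building on Kapranov [18], showed that every rational estimator is a product of powers of linear forms, and Duarte et al. [8] determined which such products define statistical models. Log-linear models of degree one have been classified in dimension two [15] and for quasi-independence [4], and further families have been studied in dimension three and above [6, 9]. We know of no earlier bound on the cost of inference in terms of $D$.

Our main result is such a bound. Every network with Boolean features and $d$ free parameters has a feature graph with at most
$$3^k\binom{d+k}{k+1}\le d(3d)^k,\qquad k=\lfloor\log_2D\rfloor,$$
sum nodes. The size is thus polynomial for each fixed $D$, and quasi-polynomial in $d$ and $D$ jointly.

Like the learner of [13], our construction alternates between conditioning and splitting into independent components. The difficulty is that exponentially many components might arise. We control them by assigning a degree to a whole *set* of components. Either one member can be conditioned without raising this degree, or the set can be divided so that at most one member lies outside parts of half the degree.

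We then make the case $D=1$ algorithmic, for networks on $\{0,1\}^n$ whose features are conjunctions and include the atomic features. These can be tested for $D=1$, and compiled if they pass, in polynomial time from the feature list alone.

## 2 Background: Likelihood Equations and Feature Graphs

A **Markov network** consists of a finite state set $X$, a fixed base weight $\beta:X\to\mathbb R_{>0}$ and features $F_1,\dots,F_m:X\to\{0,1\}$. Hard constraints are absorbed into $X$. With $\theta_j=e^{w_j}$, it defines
$$P(x)=\frac{\beta(x)\prod_j\theta_j^{F_j(x)}}{Z(\theta)},\qquad Z(\theta)=\sum_{a\in A}c_a\theta^a .$$
Here $A\subseteq\{0,1\}^m$ is the set of attainable feature vectors, and $c_a>0$. Let $\Lambda$ be the lattice generated by differences of elements of $A$. Its rank $d$ is the number of free parameters, and we assume $d\ge1$.

For a Laurent polynomial $f=\sum_a c_a\theta^a$ and a linear form $h$, write $\nabla f=\sum_a c_a\theta^a a$ and $\partial_hf=h(\nabla f)$. The likelihood equations are $\nabla Z/Z=\mu$, where $\mu$ is the empirical mean of the features.

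**DEFINITION 1.** The **ML degree** $D$ is the number of solutions of these equations in the torus $\mathrm{Hom}(\Lambda,\mathbb C^*)$, for generic $\mu$ in the affine span of $A$.

Ratios of probabilities generate the function field of this torus. So $D$ is also the degree of the field generated by the fitted probabilities over the field of the data. This gives the bound $D\le n_1\cdots n_k$ quoted above.

**DEFINITION 2.** A **feature graph** is a rooted acyclic graph of alternating A-nodes and F-nodes, labeled by nonzero polynomials with positive coefficients. The root is an A-node labeled $Z$.

- An F-node, or sum node, has two children, whose labels partition the terms of its own label.
- The label of an A-node is the product of a positive constant, some of the $\theta_j$, and the labels of its children. These factors have disjoint sets of variables.

This is a deterministic, decomposable arithmetic circuit [5]. It differs from the graphs of [13] in that the test at an F-node need not be a conjunction.

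A graph with $s\ge1$ F-nodes evaluates $Z$ in $O(ms)$ operations. Adding the negated features $1-F_j$ changes neither $d$ nor $D$. After adding them, any evidence on the features is imposed by setting some $\theta_j$ to zero. This includes all evidence on the variables when the atomic features are present.

**EXAMPLE 1.** Let $Z=1+\theta_1+\theta_2+c\theta_1\theta_2$ with $c\neq1$. Then $d=D=2$. Conditioning on $F_2$ leaves the components $1+\theta_1$ and $1+c\theta_1$, so three F-nodes suffice. A product of $k$ independent copies has $3k$ F-nodes and $D=2^k$. A small graph therefore does not imply low degree.

We use three known facts. Here $\chi$ is the Euler characteristic, which is additive over algebraic partitions and can be computed fiber by fiber.

- **(F1)** [16, Theorem 1] Let $U$ be a smooth irreducible closed subvariety of a complex torus with coordinates $x_i$. For $u$ outside a proper algebraic subset, $\sum_i u_i\log x_i$ has exactly $(-1)^{\dim U}\chi(U)$ critical points on $U$.
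- **(F2)** A complete intersection $Y$ in a complex torus satisfies $(-1)^{\dim Y}\chi(Y)\ge0$. Indeed, its shifted constant sheaf is perverse [7, Section 5.1], and perverse sheaves on a torus have nonnegative Euler characteristic [10].
- **(F3)** (Birch's theorem; see [11, Section 4.2].) If $f$ has positive coefficients and a full-dimensional Newton polytope, then $\nabla f/f$ maps the positive orthant diffeomorphically onto the interior of that polytope.

## 3 Building Efficient Structure

Fix a lattice $\Lambda$, and consider nonzero Laurent polynomials whose exponent differences lie in it. Let $\operatorname{dir}f$ be the real span of these differences, and let $\dim f$ be its dimension. After division by a monomial, $f$ is a function on
$$T_f=\mathrm{Hom}(\Lambda\cap\operatorname{dir}f,\mathbb C^*).$$
Let $D(f)$ be the degree of the map $\nabla f/f$ on $T_f$. Applying (F1) to the embedding $\theta\mapsto(\theta,f(\theta))$ gives
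$$D(f)=(-1)^{\dim f}\chi\big(T_f\setminus\{f=0\}\big).\tag{1}$$
In particular, $D(f)$ does not depend on the multiplicities of the factors of $f$. For a network, $D(Z)=D$.

**LEMMA 1.**

*(a) $D(f)\ge1$.*

*(b) Suppose $\operatorname{dir}g\subseteq\operatorname{dir}f$. Choose coordinates $(z,y)$ on $T_f$ such that $z$ are coordinates on $T_g$, and let $r=D(f(z,\cdot))$ for generic $z$. Then $D(gf)\ge rD(g)$.*

*(c) If $f,g$ are coprime and $\operatorname{dir}f=\operatorname{dir}g\ne0$, then $D(fg)\ge D(f)+D(g)$.*

*Proof.* (a) We show by induction on $\dim f$ that the Hessian determinant of $\log f$, in logarithmic coordinates, is nonzero. Dimension zero is trivial. Otherwise choose a facet of the Newton polytope and write $f=f_0(z)+y^jf_1(z)+\cdots$, with $y$ a single coordinate and $f_1\ne0$. The determinant is $j^2y^j(f_1/f_0)\Delta_0+O(y^{j+1})$, where $\Delta_0\neq0$ is the determinant for $f_0$.

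(b) Consider the equations
$$\nabla_zg/g+\epsilon\,\nabla_zf/f=\alpha,\qquad \nabla_yf/f=\alpha' .$$
For $\epsilon=0$ and generic $(\alpha,\alpha')$, they have $D(g)\,r$ nonsingular solutions with $fg\ne0$. These solutions persist under small changes of $(\epsilon,\alpha,\alpha')$. For $\epsilon\ne0$ they are critical points of
$$\log g+\epsilon\log f-\alpha\cdot\log z-\epsilon\alpha'\cdot\log y .$$
Up to scale, these coefficient vectors fill an open set. Now apply (F1) to the embedding $(z,y,g,f)$.

(c) Let $Y=\{f=g=0\}$ in $T_f$. Since $\chi(T_f)=0$, inclusion–exclusion gives
$$D(fg)=D(f)+D(g)+(-1)^{\dim f}\chi(Y).$$
The set $Y$ is empty or a complete intersection of codimension two, so (F2) applies. ∎

**DEFINITION 3.** Let $w$ be a primitive integer linear form on $\Lambda\cap\operatorname{dir}f$. Choose coordinates $(z,y)$ in which $w$ is the exponent of the single coordinate $y$. We call $w$ a **cut** of $f$ if $f(z,\cdot)$ has exactly one distinct nonzero root for generic $z$.

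A **component** is an irreducible multilinear polynomial with positive coefficients and at least two terms, taken up to scale. The factors of a multilinear polynomial have disjoint variables. Hence a multilinear polynomial with positive coefficients is a positive monomial term times a product of components. If its exponent differences lie in $\Lambda$, so do theirs.

For a set $\mathbb S$ of components, dimension, degree and cuts refer to the product of its members.

**LEMMA 2.** *A single component always has a cut. If $w$ is a cut of $\mathbb S$, then $w$ is nonconstant on the exponents of exactly one member $g$, and it takes two values there. Write $g=g_0+g_1$ accordingly, and form $\mathbb S'$ by replacing $g$ with the components of $g_0$ and $g_1$. Then $\dim\mathbb S'=\dim\mathbb S-1$ and $D(\mathbb S')=D(\mathbb S)$.*

*Proof.* For a single component, take the exponent of any variable that occurs in it.

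Distinct irreducible polynomials that involve $y$ have disjoint, simple roots for generic $z$. So if $w$ is a cut, only one member involves $y$, and up to a monomial it is $a(z)+yb(z)$.

The fiber $\{y\in\mathbb C^*:a+yb\ne0\}$ has $\chi=-1$ if $ab\ne0$, and $\chi=0$ otherwise. Thus the complement of the zeros of $\mathbb S$, and the complement of the zeros of $\mathbb S'$ in the $z$-torus, have opposite Euler characteristics. These are nonzero by Lemma 1(a). Therefore $\mathbb S'$ has full dimension in $z$, since otherwise its complement would have a factor $\mathbb C^*$. Equation (1) finishes the proof. ∎

Algorithm 1 builds the graph. It is first called on the components of $Z$, which are the children of the root. Within a call, a nonempty subset of $\mathbb S$ is **heavy** if its degree exceeds $D(\mathbb S)/2$. All other subsets are **light**.

---
**Algorithm 1**: COMPILE($\mathbb S$)

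1. If $\mathbb S$ is empty, return.
2. If $\mathbb S$ has a cut, take $g=g_0+g_1$ and $\mathbb S'$ from Lemma 2. Create an F-node for $g$, if it has none, with A-children for $g_0,g_1$ pointing to their components. Call COMPILE($\mathbb S'$).
3. Otherwise, if some $\{g\}$ is heavy, call COMPILE($\{g\}$) and COMPILE($\mathbb S\setminus\{g\}$).
4. Otherwise, partition $\mathbb S$ into three light sets and call COMPILE on each.
---

We must show that step 4 is possible, and that $\mathbb S\setminus\{g\}$ is light in step 3. Both claims follow from a criterion for the existence of cuts.

### 3.1 Finding Cuts

**LEMMA 3.** *Let $f$ be a Laurent polynomial with positive coefficients and $\dim f\ge1$. It has a cut if either*

*(i) some Laurent polynomial $g$ satisfies $0\ne\operatorname{dir}g\subsetneq\operatorname{dir}f$ and $D(gf)<2D(g)$, or*

*(ii) $D(f)=1$.*

The proof needs three lemmas about case (ii). For these, view $f$ as a function on $T_f$ and multiply it by a new variable $\theta_0$. Its support $A$ then spans the space of the enlarged lattice $\hat\Lambda$. The exponent $\ell$ of $\theta_0$ equals one on $A$, and $\operatorname{dir}f=\ker\ell$. Since $D(f)=1$, the map $\theta\mapsto\nabla f$ has a rational inverse $\Theta(\mu)$.

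The first lemma is Horn uniformization [8, 17, 18]. We include its proof in this setting.

**LEMMA 4.** *There are a torus point $\gamma$ and a finite spanning set $H$ of pairwise nonproportional, nonzero integer linear forms such that*
$$\Theta(\mu)^b=\gamma^b\prod_{h\in H}h(\mu)^{h(b)}\qquad(b\in\hat\Lambda).\tag{2}$$
*Moreover, $\sum_{h\in H} h=\ell$, and each $h$ is either nonnegative or nonpositive on $A$.*

*Proof.* The function $\Theta^b$ is homogeneous of degree $\ell(b)$. For each irreducible polynomial $p$ occurring in these functions, let $h_p(b)$ be its exponent in $\Theta^b$.

The Jacobian of $\log\Theta$ is $\sum_p h_p\otimes dp/p$. It is symmetric, being the inverse of a Hessian. Hence $h_p\otimes dp$ is symmetric on $\{p=0\}$. The derivatives of $p$ along $\ker h_p$ are therefore divisible by $p$, and so vanish. As $p$ is homogeneous and irreducible, it is proportional to $h_p$. This proves (2).

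Comparing degrees gives $\sum h=\ell$. The forms span because $\Theta$ is dominant. If $h$ changed sign on $A$, its kernel would meet the interior of the cone over $A$. But by (F3), $\Theta$ has no zeros or poles there. ∎

A **face polynomial** of $f$ is the sum of its terms on a face of its Newton polytope; $f$ itself counts. Let $q$ be an irreducible factor of a face polynomial, and put $W=\operatorname{dir}q$. We normalize $q$ to have exponents in $W$. Define
$$\tau=\sum_{h\in H,\ h|_W\ne0}h .$$
This form vanishes on $W$, because $\ell$ and the other members of $H$ do. For a coset $C$ of $W$ that meets $A$, let $f_C$ be the sum of the terms with exponents in $C$. Let $n_C$ be the multiplicity of $q$ in $f_C$.

The next divisibility pattern is the one that appears in mutations of Laurent polynomials [1].

**LEMMA 5.** *We have $n_C\ge\tau(C)$ for every $C$, and $n_{C_0}=\tau(C_0)\ge1$ for some $C_0$.*

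*Proof.* For a real linear form $w$ vanishing on $W$, consider the Gauss valuation
$$\nu(g)=\min_C\big(w(C)+\operatorname{ord}_q g_C\big).$$
Substitute $\mu=\nabla f$ in (2) and apply $\nu$. This gives
$$w=\sum_{h\in H}\nu(\partial_hf)\,h.\tag{3}$$

Let $M=\nu(f)$, and suppose that some coset attaining $M$ has $n_C\ge1$. We claim that *every* coset attaining $M$ has $n_C=\tau(C)$.

If $h|_W\ne0$, then $q\nmid\partial_hq$. Otherwise a comparison of Newton polytopes would make the quotient constant, and $h$ would be constant on the support of $q$. So $\partial_h$ lowers each positive multiplicity by exactly one, and $\nu(\partial_hf)=M-1$.

If $h|_W=0$, then $\partial_hf_C=h(C)f_C$. So $\nu(\partial_hf)=M$ whenever $h$ is nonzero on a minimizing coset.

Evaluating (3) on any minimizing coset now gives $w(C)=M-\tau(C)$. This proves the claim.

The face whose polynomial $q$ divides is a union of sets $A\cap C$, and $q$ divides each corresponding $f_C$. Among these cosets choose $C_0$ to be a vertex of the Newton polytope modulo $W$. Choose a linear form $w_0$ that vanishes on $W$ and on $C_0$, and is positive on the other cosets meeting $A$.

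Take $w=sw_0-\tau$. For large $s$ the minimizer is $C_0$, so $n_{C_0}=\tau(C_0)\ge1$. If $n_C<\tau(C)$ for some $C$, set
$$s=\max_{C\ne C_0}\frac{\tau(C)-n_C}{w_0(C)}>0 .$$
Then $M=0$ is attained both at $C_0$ and at a coset with $n_C<\tau(C)$. This contradicts the claim. ∎

**LEMMA 6.** *Suppose $h_0\in H$ is nonpositive and nonconstant on $A$. Then $q$ can be chosen so that $W\subseteq\ker h_0$ and $\tau$ is a multiple of $h_0$.*

*Proof.* Let $O$ be the complex hyperplane $\ker h_0$ with the other hyperplanes of $H$ removed. By (2), $\Theta^b$ is regular and nonzero on $O$ when $h_0(b)=0$. Consider a polynomial on whose support $h_0$ is constant. Say that it *vanishes on $O$* if, after division by one of its monomials, its composition with $\Theta$ does.

The minimum of $h_0$ on $A$ is negative, whereas $f(\Theta(\mu))=\ell(\mu)$ has no pole. Hence the face polynomial minimizing $h_0$ vanishes on $O$, and so does one of its irreducible factors. Among all irreducible factors of face polynomials, choose a factor $q$ of least dimension that vanishes on $O$. Then $W\subseteq\ker h_0$.

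Let $I\subset\mathbb C[\hat\Lambda\cap W]$ be the prime ideal of polynomials vanishing on $O$. If $h\in H$ and $h|_W\ne0$, then $I$ is not closed under $\partial_h$. Otherwise it would contain the part of $q$ on which $h$ is least. That part divides a face polynomial and has smaller dimension than $q$, so one of its factors would contradict minimality.

By taking a generic linear combination, we obtain $g\in I$ with $\partial_hg\notin I$ for all these $h$. Define the vector field $\delta(\mu)=(\nabla g)(\Theta(\mu))$ on $O$. Its values lie in $W\otimes\mathbb C$. At a generic point, $h(\delta)\neq0$ exactly when $h|_W\ne0$. Differentiating $g(\Theta(\mu))=0$ along $O$ gives
$$\sum_{h\ne h_0}\frac{h(\delta)h(y)}{h(\mu)}=0\qquad\text{for all }y\in\ker h_0.\tag{4}$$

We finish with the classical argument of Gordan and Noether [14]. Taking $y=b\in\hat\Lambda\cap W$ in (4) shows that $\Theta^b$ is constant along the integral curves of $\delta$. Since $\delta$ is a function of these $\Theta^b$, it is constant along them too. The curves are therefore lines.

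So (4) holds identically in $t$ when its denominators are replaced by $h(\mu)+t\,h(\delta)$. Multiplying by $t$ and letting $t\to\infty$ gives $\tau(y)=0$ for all $y\in\ker h_0$. ∎

*Proof of Lemma 3.* We induct on $\dim f$, proving (i) and then (ii) in each dimension.

(i) Lemma 1 gives $r=1$. For generic positive $z$, the polynomial $f(z,\cdot)$ has positive coefficients, smaller dimension and $D(f(z,\cdot))=1$. By induction it has a cut, which is a primitive form vanishing on $\operatorname{dir}g$.

Suppose that such a form $w$ is not a cut of $f$. Then $f$ has at least two distinct zeros on a generic orbit of the corresponding one-parameter subgroup. So $w$ is a cut of $f(z,\cdot)$ only for $z$ in a proper subvariety. Countably many proper subvarieties cannot cover the positive orthant. Hence some $w$ is a cut of $f$.

(ii) Suppose first that Lemma 6 applies. Then $0\ne W\subsetneq\ker\ell$. By Lemma 5, $\tau$ is a positive multiple of $-h_0$, and $q$ divides every $f_C$ with $h_0(C)\ne0$. On $\{q=0\}$, therefore, $f$ equals its part with $h_0=0$.

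It follows that the subset $\{q=0,\ f\ne0\}$ of $T_f$ is invariant under the nontrivial one-parameter subgroup defined by $h_0$. Its Euler characteristic is thus zero. By (1), $D(qf)=1<2D(q)$, and (i) applies.

In the remaining case, every member of $H$ that is nonconstant on $A$ is nonnegative there. Let $q$ be any irreducible factor of $f$. If $W\ne\ker\ell$, then (i) applies again.

If $W=\ker\ell$, then $\tau$ has a constant value $n$ on $A$, and Lemma 5 gives $n\ge1$ and $q^n\mid f$. For a factor $g$ of $f$, and $b$ in its support, put
$$\sigma(g)=\sum_{h|_W\ne0}\Big(h(b)-\min_{\operatorname{supp}g}h\Big).$$
This integer is independent of $b$ and additive under products. It is positive unless $g$ is a monomial, since $H$ spans. Nonnegativity of the forms gives $\sigma(f)\le n$.

Hence $f$ is a monomial term times $q^n$, and $\sigma(q)=1$. Any $h\in H$ that is nonconstant on the support of $q$ takes two consecutive values there, so it is a cut. ∎

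### 3.2 Theoretical Guarantees

**THEOREM 1.** *Every Markov network with Boolean features, $d$ free parameters and ML degree $D$ has a feature graph with at most*
$$B(d,k)=3^k\binom{d+k}{k+1}\le d(3d)^k$$
*F-nodes, where $k=\lfloor\log_2D\rfloor$.*

*Proof.* Suppose that $\mathbb S$ has no cut. By Lemma 3(i), every heavy subset has the same direction space as $\mathbb S$. By Lemma 1(a,b), a subset never has larger degree than $\mathbb S$. Lemma 1(c) then shows that **no two heavy subsets are disjoint**.

In step 3, therefore, $\mathbb S\setminus\{g\}$ is light. For step 4, order the members and take the shortest heavy prefix, ending at $g$. The members before $g$, the set $\{g\}$, and the members after $g$ form three light sets.

We now show that a call with $\dim\mathbb S\le d$ and $D(\mathbb S)<2^{k+1}$ creates at most $B(d,k)$ F-nodes. We induct on $k$ and then on $d$. If $d=0$, the set is empty.

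If $k=0$, every nonempty subset is heavy. A nonempty set without a cut would then be a singleton, contrary to Lemma 2. So only step 2 creates further calls, and it occurs at most $d=B(d,0)$ times.

Let $k,d\ge1$. Light sets have degree below $2^k$. In step 3, the call on $\{g\}$ immediately executes step 2. Thus steps 2 and 3 each cost at most
$$1+B(d-1,k)+B(d,k-1),$$
and step 4 costs at most $3B(d,k-1)$. Both bounds suffice, because
$$B(d,k)=B(d-1,k)+3B(d,k-1)\quad\text{and}\quad B(d,k-1)\ge1 .$$

Every component that is pointed to receives an F-node. The graph is acyclic because the number of terms decreases below each F-node. Finally,
$$\binom{d+k}{k+1}=\prod_{j=0}^k\frac{d+j}{1+j}\le d^{k+1}.\qquad∎$$

For the next section we record what happens at $D=1$. Let $V$ be the span of $1,F_1,\dots,F_m$, a space of functions of dimension $d+1$.

A **parse** of a feature graph starts at the root, follows all children of each A-node, and follows one child of each F-node. Parses correspond bijectively to the terms of $Z$, and no parse reaches a node twice.

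Let $I_\alpha(x)$ indicate that the parse of state $x$ reaches A-node $\alpha$. Let $J_i=I_{i0}+I_{i1}$ indicate that it reaches F-node $i$. Then $J_i$ is also the sum of $I_\alpha$ over the parents of $i$.

**LEMMA 7.** *A network has $D=1$ if and only if it has a feature graph with at most $d$ F-nodes. For such a graph, the $I_\alpha$ span $V$.*

*Proof.* Theorem 1 gives one direction. For the other, suppose that there are $s\le d$ F-nodes. The $s$ relations for the $J_i$ show that the $I_\alpha$ span a space of dimension at most $s+1$. Each feature is a sum of $I_\alpha$'s, so this space is $V$.

The model therefore has a free weight on every A-node. Equivalently, it has a free branching probability at every F-node. The estimates of these probabilities are the ratios of the empirical means of $I_{ib}$ and $J_i$, which are rational. ∎

## 4 Recognition and Implementation Details

Algorithm 1 compares degrees, and we do not know how to run it efficiently. For $D=1$, a different method recovers the graph from low-order moments. It exploits the structure of the inverse moment matrix, as Loh and Wainwright [20] do for junction trees, together with Prony's interpolation method.

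**THEOREM 2.** *Let $X=\{0,1\}^n$ and $\beta=1$. Suppose the features are conjunctions of literals and include $x_1,\dots,x_n$. A deterministic algorithm decides whether $D=1$ in time polynomial in $n$ and $m$. If $D=1$, it returns a feature graph with $d$ F-nodes.*

*Proof.* The sum over $X$ of a product of features is zero or an easily computed power of two. Gram matrices therefore give all linear relations among features and their pairwise products.

Choose a basis $\phi$ of $V$ consisting of $1$ and $d$ features, and identify each $h\in V$ with its coordinate vector. For the unnormalized measure $p(x)=e^{\eta\cdot\phi(x)}$, put
$$\mu=\sum_xp(x)\phi(x),\qquad M(\mu)=\sum_xp(x)\phi(x)\phi(x)^\top,\qquad h(\mu)=h\cdot\mu .$$

Assume for now that $D=1$. The estimates in Lemma 7 give
$$\eta(\mu)=\text{const}+\sum_h\kappa_h\,h\log h(\mu),\qquad K(\mu):=M(\mu)^{-1}=\sum_h\kappa_h\frac{hh^\top}{h(\mu)} .\tag{5}$$
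Here each $I_\alpha$ contributes $+1$ and each $J_i$ contributes $-1$. After collecting terms, we have a *list* of at most $3d+1$ distinct nonzero Boolean functions $h$, with nonzero integer coefficients $\kappa_h$. The poles of $K$ determine this list uniquely.

*Step 1: expand $K$ along a line.* Compute the space $\mathcal L$ of symmetric matrices $S$ with $\phi^\top S\phi\in V$. For $S\in\mathcal L$, the quantity $\langle S,M(\mu)\rangle$ is a known linear function of $\mu$. Since $h^2=h$, equation (5) shows that $K(\mu)\in\mathcal L$.

Let $\mu_0$ correspond to $\eta=0$. Along a line $\mu_0+ty$, write $K=\sum_j K_jt^j$ and $M=\sum_j M_jt^j$. We know $M_0$ and $K_0$. For $j\ge1$,
$$M_j=-M_0K_jM_0-M_0\sum_{i=1}^{j-1}K_iM_{j-i}.$$
The known values $\langle S,M_j\rangle$ give a linear system for $K_j\in\mathcal L$. Its solution is unique, because $(S,S')\mapsto\langle S,M_0S'M_0\rangle$ is positive definite. We can thus compute $K_0,\dots,K_{6d+1}$.

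*Step 2: recover the list.* By (5),
$$K_j=\sum_h\lambda_h^j\,\kappa_h\frac{hh^\top}{h(\mu_0)},\qquad\lambda_h=-\frac{h(y)}{h(\mu_0)} .$$
We choose $y$ so that the $\lambda_h$ are distinct. Apply Cramer's rule on $d+1$ states with independent vectors $\phi(x)$. It shows that the Boolean functions in $V$ have coordinates with a common denominator and with numerators bounded by $(d+1)!$.

Each equation $\lambda_h=\lambda_{h'}$ is therefore a nontrivial integer linear equation in $y$, with coefficients bounded by $R=2^{n+1}(d+1)((d+1)!)^2$. The vector $y=(1,Y,\dots,Y^d)$ with $Y=R+2$ satisfies none of these equations.

Find the monic polynomial $\pi$ of least degree with $\sum_i\pi_iK_{i+j}=0$ for $0\le j\le3d$. By Vandermonde invertibility, its roots are exactly the $\lambda_h$. Factor it over $\mathbb Q$ [19], and solve for the matrices $\kappa_hhh^\top/h(\mu_0)$. Each matrix determines $h$ up to scale. The identity $h^2=h$ fixes the scale, and hence $\kappa_h$. The displayed formulas show that all numbers have polynomial bit length.

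*Step 3: remove one parameter at a time.* Find list members $h_0,h_1$ with coefficient one, and a vector $\delta$, such that $h_1(\delta)=1$, $h_0(\delta)=-1$, and all other members vanish on $\delta$. Such a pair exists: switching the branch at a lowest F-node changes its two A-node indicators and no other indicator. We find a pair by trying all pairs.

Any pair found is usable. The identity $\delta=MK\delta$ says that, for all weights,
$$\delta=\mathbb E[\phi\mid h_1=1]-\mathbb E[\phi\mid h_0=1].$$
So the log-ratio of the partition functions of these two events has constant gradient $\delta$. The vectors $\phi(x)$ with $h_1=1$ are thus the translates by $\delta$ of those with $h_0=1$, with proportional multiplicities. The two events are disjoint, since $h_1(\delta)=1$.

Put $J=h_0+h_1$ and $V'=\{h\in V:h(\delta)=0\}$. The model for $V$ is the model for $V'$ followed by a coin $h_1$ of free bias, which is tossed exactly when $J=1$. Subtracting the coin's contribution from (5) gives the list for $V'$: delete $h_0,h_1$ and increase $\kappa_J$ by one.

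This list spans $V'$, since the corresponding $K$ is invertible. Its integer coefficients make the fitted probabilities rational. So $V'$ again defines a network with Boolean features and degree one, and we can repeat the step.

We obtain a basis $1,t_1,\dots,t_d$ of $V$ and Boolean functions $J_i\in\operatorname{span}(1,t_1,\dots,t_{i-1})$. The attainable vectors $t$ are exactly the integer vectors satisfying $0\le t_i\le J_i(t)$.

*Step 4: build the graph.* Create a root with indicator $1$. For each $i$, create an F-node whose A-children have indicators $t_i$ and $J_i-t_i$.

Every nonnegative integer-valued $\psi\in\operatorname{span}(1,t_1,\dots,t_i)$ is a nonnegative integer combination of the indicators up to level $i$. To see this, let $c$ be the coefficient of $t_i$. It is an integer, being a difference of two values of $\psi$. Subtract $ct_i$ if $c\ge0$, and subtract $|c|(J_i-t_i)$ otherwise. The remainder is $\psi$ evaluated at $t_i=0$ or at $t_i=J_i$, so we can recurse. For Boolean $\psi$, all the coefficients are zero or one.

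Apply this procedure to $J_i$ to obtain the parents of node $i$. Apply it to $F_j$ to obtain the A-nodes that carry $\theta_j$.

*Step 5: verify.* On an arbitrary input, run Steps 1–4 under their polynomial time bound, and reject on failure. Check that all indicators are Boolean and that the expansions in Step 4 hold. Check also that the graph evaluates to $2^n$ at $\theta=(1,\dots,1)$. All checks pass if $D=1$.

Conversely, suppose they pass. Each state then selects a parse with monomial $\prod_j\theta_j^{F_j(x)}$. Different states select different parses, because the atomic features are present. The count shows that there are no other parses, so the graph computes $Z$.

Since $Z$ is multilinear with all coefficients equal to one, no product repeats a variable and no sum repeats a term. The output is therefore a feature graph, and Lemma 7 gives $D=1$. ∎

## 5 Conclusions

For Markov networks with Boolean features, likelihood equations of bounded degree force a polynomial-size decomposition by conditioning and independence. Closed-form learning and tractable inference thus do not merely happen to coincide in the models of [13]. Any rational estimator comes with a graph of $d$ sum nodes, and each square root in the estimator multiplies our bound by at most $3d$.

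We leave three questions open. Can the bound be made polynomial in both $d$ and $D$? Can the graph be found efficiently for fixed $D>1$? And does a polynomial bound hold for estimators that use an unbounded number of radicals?
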